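\documentclass[11pt]{elsarticle}
\usepackage[paper=letterpaper,centering,margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\strat{\mathcal{S}}
\newcommand\MFE{\mathrm{MFE}}
\newcommand\one{\mathbf{1}}
\newcommand\cro[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Discrete Mean Field Games:\\ Non-Existence and Limits of Exact Local Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

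\begin{document}

\begin{abstract}
  We consider $N$-player mean field games with finitely many states and
  actions and independent initial states, played in local strategies:
  each player only uses the time and her current state. Limits of
  symmetric local equilibria are known to be mean field equilibria. We
  ask whether such equilibria exist, and which limits they can have. For
  synchronous games with a finite horizon, smooth data and positive
  initial and transition probabilities, we attach an explicit number
  $\Delta\ge0$ to each mean field equilibrium. If this equilibrium is
  unique or regular, the smallest regret of a local strategy close to it
  is $(\Delta+o(1))/N$. For almost every such game with affine
  transitions and affine, date-dependent costs, we deduce that a mean
  field equilibrium is a limit of exact symmetric local equilibria if
  and only if it randomizes at no more than one date. In continuous
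  time, we give a two-state congestion game that has no symmetric local
  equilibrium for large $N$, whatever the horizon and the discount
  factor. A last example has no local equilibrium, symmetric or not, for
  any $N\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

Mean field games \cite{LL07,HMC06} describe the strategic behavior of a
large population through a single representative player. Their relation
to games with $N$ players depends on what the players observe. For
finite state and action spaces, Doncel, Gast and Gaujal \cite{DGG19}
compare two classes of strategies. A \emph{Markov} strategy may depend on
the population distribution. It can therefore punish a deviation, and
Markov equilibria need not converge to mean field equilibria. A
\emph{local} strategy only depends on the time and on the current state
of the player, and limits of local equilibria, exact or asymptotically
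exact, are mean field equilibria \cite[Theorem~2]{DGG19}. A distinctive
feature of their model is the presence of \emph{explicit interactions}:
the population distribution enters the transitions as well as the costs.

This leaves a basic question unasked. Does the $N$-player game have any
local equilibrium? Without explicit interactions, the states of the
players are independent. The cost of a player is then linear in her
state-action frequencies, and existence follows from a standard fixed
point argument (see \cite{Altman08} for this approach). With explicit
interactions, the past states of a player carry information about the
population, so that she no longer faces a Markov decision process
\cite{YAY22}. A local strategy forgets this information. The game thus
has imperfect recall in the sense of Kuhn \cite{Kuhn53}, and Wichardt
\cite{Wichardt08} showed by an example that finite games with imperfect
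recall may have no equilibrium in behavior strategies. One could hope
that this difficulty is confined to special examples, or that it
disappears for large $N$, since memory is useless in the mean field
limit. We show that neither is true.

Earlier work on local strategies with explicit interactions gives upper
bounds on the \emph{regret}, the amount that a player can save by
deviating. Saldi, Ba\c{s}ar and Raginsky \cite{SBR18}, who call local
equilibria Markov--Nash equilibria, prove that the regret of a mean field
equilibrium vanishes as $N$ grows. It is $O(1/\sqrt N)$ for Lipschitz
data \cite{CF20,YGH24} and $O(1/N)$ under smoothness assumptions
\cite{KLY11}. The lower bounds of \cite{YGH24} concern the regret of the
mean field equilibrium itself. They do not exclude that another local
strategy is an exact equilibrium.

Our first contribution is a formula for the smallest possible regret. We
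work with synchronous games over a finite horizon, with smooth data and
positive initial and transition probabilities. The cost of a deviating
player has a correction of order $1/N$, which we compute by adding a
tagged player to the refined mean field approximation of Gast, Latella
and Massink \cite{GLM18}. This correction need not be convex in the
state-action frequencies. We call its distance $\Delta$ to its convex
envelope the \emph{value of memory}. We prove that the smallest regret
near a unique or regular mean field equilibrium is $(\Delta+o(1))/N$
(Theorem~\ref{th:const}).

Our second and main contribution is a selection rule
(Theorem~\ref{th:select}). In almost every game of this kind with affine
transitions and affine, date-dependent costs, \emph{a mean field
  equilibrium is a limit of exact symmetric local equilibria if and only
  if it randomizes at no more than one date}. If all mean field
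equilibria randomize at two dates or more, the $N$-player game has no
symmetric local equilibrium for large $N$. An arbitrarily weak explicit
interaction can produce this effect in a two-state congestion game. Mean
field equilibria that are not limits of exact equilibria were found
before in models with several mean field equilibria \cite{NST20,CDFP19},
where the finite games select some of them. Here even a unique mean field
equilibrium can be rejected. To our knowledge, neither the selection rule
nor the formula for the regret has appeared before.

Section~\ref{sec:sync} defines the model and computes the smallest
regret. Section~\ref{sec:select} proves the selection rule and works out
an example. In Section~\ref{sec:async} we turn to continuous time, the
main setting of \cite{DGG19}, and prove non-existence in a congestion
game. Section~\ref{sec:asym} shows that asymmetric equilibria may fail to
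exist as well.

\section{Local Equilibria with Synchronous Players}
\label{sec:sync}

\subsection{Notations and Definitions}

\paragraph{\bf The finite game}
The state space $\calE$ has $E\ge2$ elements, the action set $\calA$ has
$A$ elements, and the dates are $t=0,\dots,T$. The players are numbered
from $0$ to $N-1$. Player~$n$ has state $X_n(t)$, and the population
distribution is $M(t)=\frac1N\sum_n e_{X_n(t)}$, where $(e_i)$ is the
canonical basis of $\R^E$. As in \cite{SBR18,YGH24}, the initial states
are independent with a common law $\mu$. A player who takes action $a$ in
state $i$ at date $t$ pays $c_{ia}(t,M(t))$ and moves to state $j$ with
probability $P_{ija}(M(t))$. Given the current states, the players draw
their actions and moves independently. In Sections~\ref{sec:sync}
and~\ref{sec:select} we assume:
\begin{itemize}
\item[(A)] The functions $P$ and $c$ are of class $C^2$ in $m$, and all
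  the numbers $\mu_i$ and $P_{ija}(m)$ are positive.
\end{itemize}
We denote by $\eta>0$ the minimum of these numbers.

\paragraph{\bf Local strategies}
A \emph{local strategy} $\pi$ gives the probability $\pi_{ia}(t)$ of
taking action $a$ in state $i$ at date $t$. The set $\strat$ of local
strategies is a product of simplices. We say that $\pi$
\emph{randomizes at date $t$} if $0<\pi_{ia}(t)<1$ for some $i$ and $a$.
Let $V^N(\sigma,\pi)$ be the expected total cost of Player~0 when she
uses $\sigma$ and all the others use $\pi$. The regret of $\pi$ and the
smallest regret are
\[
  r_N(\pi)=V^N(\pi,\pi)-\min_{\sigma\in\strat}V^N(\sigma,\pi),
  \qquad
  \varepsilon_N=\min_{\pi\in\strat}r_N(\pi).
\]
A \emph{local equilibrium} is a strategy $\pi$ with $r_N(\pi)=0$. As in
\cite{DGG19}, equilibria are thus symmetric. We only drop this
requirement in Section~\ref{sec:asym}.

\paragraph{\bf The mean field game}
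Let $P^\sigma_{ij}(t,m)=\sum_a\sigma_{ia}(t)P_{ija}(m)$, and let
$P_i^\sigma$ be the vector $(P^\sigma_{ij})_j$. The limit $m^\pi$ of the
population distribution is given by
\[
  m^\pi(0)=\mu,\qquad m^\pi(t+1)=F_t(m^\pi(t)),\qquad
  F_t(m)=\sum_k m_kP_k^\pi(t,m).
\]
In the limit, Player~0 is in state $i$ with probability
$x_i(t)=x_i^{\sigma,\pi}(t)$. Her \emph{frequencies}
$z^{\sigma,\pi}_{ia}(t)=x_i(t)\sigma_{ia}(t)$ satisfy
\begin{equation}
  \label{eq:flow}
  \sum_a z_{ja}(0)=\mu_j,\qquad
  \sum_a z_{ja}(t+1)=\sum_{i,a}z_{ia}(t)P_{ija}(m^\pi(t)),
\end{equation}
and her cost is
$V(\sigma,\pi)=\sum_{t,i,a}z^{\sigma,\pi}_{ia}(t)c_{ia}(t,m^\pi(t))$. A
strategy $\pi$ is a \emph{mean field equilibrium} if it minimizes
$V(\cdot,\pi)$. These strategies form a non-empty compact set, denoted by
$\MFE$. The cost-to-go $u=u^{\sigma,\pi}$ is defined by $u(T+1)=0$ and
\begin{equation}
  \label{eq:g}
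  g_{ia}(t,m)=c_{ia}(t,m)+\sum_jP_{ija}(m)u_j(t+1),\qquad
  u_i(t)=g_i^\sigma(t,m^\pi(t)),
\end{equation}
where $g_i^\sigma(t,\cdot)=\sum_a\sigma_{ia}(t)g_{ia}(t,\cdot)$.

We will often use two elementary facts. First, $x_i(t)\ge\eta$. Hence
$\sigma\mapsto z^{\sigma,\pi}$ is a bijection from $\strat$ onto the
polytope $Z(\pi)$ of non-negative solutions of \eqref{eq:flow}, with
inverse $\sigma_{ia}=z_{ia}/\sum_b z_{ib}$. Second, $V^N(\sigma,\pi)$,
$V(\sigma,\pi)$ and $z^{\sigma,\pi}$ are \emph{multi-affine} in $\sigma$:
they are affine in $\sigma(t)$ when the other dates are fixed. In
particular, $V^N(\cdot,\pi)$ attains its minimum at a pure strategy.

\paragraph{\bf Regular equilibria}
Let $\pi\in\MFE$ and let $S_i(t)$ be the support of $\pi_i(t)$. The
\emph{face} $\calF$ of $\pi$ is the set of strategies that only use
actions in these supports. Let $\sigma^*\in\calF$ be the pure strategy
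that takes the first action $a^*$ of each $S_i(t)$, and let
\[
  I=\{(t,i,a): a\in S_i(t),\ a\ne a^*\},
\]
so that $|I|=\dim\calF$. For $\pi'\in\strat$, compute $g$ and $u$ for the
pair $(\sigma^*,\pi')$ and set
$\Phi_{ia}(t;\pi')=g_{ia}(t,m^{\pi'}(t))-u_i(t)$. This quantity vanishes
for $a=a^*$, and a telescoping sum gives
\begin{equation}
  \label{eq:adv}
  V(\sigma,\pi')-V(\sigma^*,\pi')
  =\sum_{t,i,a}z^{\sigma,\pi'}_{ia}(t)\,\Phi_{ia}(t;\pi').
\end{equation}
As every state has positive probability, $\pi$ only uses actions that are
optimal in the Bellman equation. Therefore $\Phi_{ia}(t;\pi)\ge0$, with
equality for $a\in S_i(t)$. We write $\Phi_I$ and $z_I$ for the
coordinates indexed by $I$.

\begin{definition}[Regular equilibrium]
  A mean field equilibrium $\pi$ is regular if $\Phi_{ia}(t;\pi)>0$
  whenever $a\notin S_i(t)$, and if the derivative at $\pi$ of
  $\Phi_I:\calF\to\R^I$ is invertible.
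\end{definition}

\subsection{The Value of Memory}

We first need the $1/N$ correction to the cost. Derivatives in $m$ are
taken along the space $\R^E_0$ of vectors with zero sum, and gradients are
elements of $\R_0^E$. For a probability vector $p$, let
$\Cov(p)=\diag(p)-pp^\top$. Given $(\sigma,\pi)$, we define matrices
$\Gamma(t)$ and vectors $B_j(t)\in\R^E_0$ by $\Gamma(0)=\Cov(\mu)$,
$B_j(0)=\mu_j(e_j-\mu)$ and
\begin{align}
  \Gamma(t+1)&=J\Gamma J^\top+\sum_k m^\pi_k\Cov(P^\pi_k),
               \label{eq:Gamma}\\
  B_j(t+1)&=\sum_iP^\sigma_{ij}\big[JB_i+x_i(w+e_j-P_i^\pi)\big]
            +\sum_ix_i\,J\Gamma\,\nabla P^\sigma_{ij}.
            \label{eq:B}
\end{align}
The right-hand sides are evaluated at date $t$ and at the point
$m^\pi(t)$, with $J=DF_t$ and $w=\frac12D^2F_t:\Gamma$. The colon denotes
the contraction of a Hessian with a matrix. Note that $J$, $\Gamma$ and
$w$ do not depend on $\sigma$. With the same conventions, let
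\begin{equation}
  \label{eq:H}
  H(\sigma,\pi)=\sum_{t=0}^T\sum_i\Big[\nabla g_i^\sigma\cdot B_i
  +\tfrac12x_i\,D^2g_i^\sigma:\Gamma\Big].
\end{equation}

\begin{proposition}
  \label{prop:exp}
  Under (A), $V^N=V+H/N+o(1/N)$ uniformly on $\strat\times\strat$. The
  function $H$ is continuous, and it is multi-affine in $\sigma$.
\end{proposition}

A \emph{splitting} of $\pi$ is a finite family of strategies $\sigma^k$,
with weights $\lambda_k>0$ of sum one, such that
$\sum_k\lambda_kz^{\sigma^k,\pi}=z^{\pi,\pi}$. A player who draws $k$ at
the start, remembers it and then uses $\sigma^k$ has the same frequencies
as a player who uses $\pi$. She has the same cost in the mean field game,
but she may do better in the finite game.

\begin{definition}[Value of memory]
  The value of memory at $\pi$ is
  \[
    \Delta(\pi)=\max\Big\{H(\pi,\pi)-\sum_k\lambda_kH(\sigma^k,\pi)\ :\
    (\lambda_k,\sigma^k)_k\text{ is a splitting of }\pi\Big\}.
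  \]
\end{definition}

Thus $\Delta(\pi)\ge0$ is the gap at $z^{\pi,\pi}$ between the function
$z^{\sigma,\pi}\mapsto H(\sigma,\pi)$ and its convex envelope. By
multi-affinity one may restrict to pure strategies $\sigma^k$, so
$\Delta(\pi)$ is the value of a finite linear program. In particular, the
maximum is attained.

\begin{proposition}
  \label{prop:cont}
  Under (A), the function $\Delta$ is continuous on $\strat$.
\end{proposition}

\begin{theorem}
  \label{th:const}
  Consider a synchronous game with finite horizon that satisfies (A).
  \begin{itemize}
  \item[(i)] If $\pi^N\to\pi$, possibly along a subsequence, then
    $\liminf Nr_N(\pi^N)\ge\Delta(\pi)$.
  \item[(ii)] The smallest regret satisfies
    \[
      \min_{\MFE}\Delta\le\liminf_{N\to\infty}N\varepsilon_N
      \le\limsup_{N\to\infty}N\varepsilon_N\le\max_{\MFE}\Delta .
    \]
  \item[(iii)] If $\pi$ is a regular mean field equilibrium, there are
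    strategies $\pi^N\to\pi$ such that $Nr_N(\pi^N)\to\Delta(\pi)$.
  \end{itemize}
  In particular, $N\varepsilon_N\to\min_{\MFE}\Delta$ if the mean field
  equilibrium is unique, or if all mean field equilibria are regular.
\end{theorem}

The idea is that a small change in the strategy of the population adds a
linear function of the frequencies to the cost of Player~0. It can
compensate for a slope of $H$, but not for a lack of convexity.

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:exp}}

All estimates below are uniform in $(\sigma,\pi)$. Let
$Y(t)=M(t)-m^\pi(t)$. Given the states at date $t$, the vector $M(t+1)$
is an average of $N$ independent bounded vectors, and its mean is
$F_t(M(t))+O(1/N)$. Hence
$\|Y(t+1)\|_{L^4}\le C\|Y(t)\|_{L^4}+CN^{-1/2}$, and by induction
$\|Y(t)\|_{L^4}=O(N^{-1/2})$. By the Cauchy--Schwarz inequality, every
Taylor remainder that is $o(|Y|^2)$ then has expectation $o(1/N)$.

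Let $\one_i(t)$ be the indicator of $\{X_0(t)=i\}$. We claim that, at
each date,
\begin{equation}
  \label{eq:mom}
  \E[\one_i]\to x_i,\qquad N\,\E[\one_iY]\to B_i,\qquad
  N\,\E[\one_iYY^\top]\to x_i\Gamma .
\end{equation}
At date $0$, this follows from the independence of the initial states.
Assume that it holds at date $t$, and write $M$, $m$, $Y$, $\one_i$ for
the quantities at that date. The first limit passes to date $t+1$ because
$M\to m$ in probability. On the event $\{X_0(t)=i,\ X_0(t+1)=j\}$, we
have
\[
  Y(t+1)=F_t(M)-F_t(m)+\frac{e_j-P_i^\pi(t,M)}{N}+\xi,
\]
where $\xi$ is the fluctuation of the other $N-1$ players. Given the
states at date $t$, the vector $\xi$ is centered and independent of
$X_0(t+1)$, and its covariance is
$\frac1N\sum_kM_k\Cov(P_k^\pi(t,M))+O(N^{-2})$. Therefore
$N\,\E[\one_j(t+1)Y(t+1)]$ equals
\[
  \sum_i\E\Big[\one_i\,P^\sigma_{ij}(t,M)
  \big\{N(F_t(M)-F_t(m))+e_j-P_i^\pi(t,M)\big\}\Big].
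\]
We expand $F_t$ to second order and $P^\sigma_{ij}$ to first order around
$m$. By \eqref{eq:mom} at date $t$, the limit is the right-hand side of
\eqref{eq:B}. Its last term comes from the product of $JY$ with
$\nabla P_{ij}^\sigma\cdot Y$. In the same way,
$N\,\E[\one_j(t+1)Y(t+1)Y(t+1)^\top]$ equals
\[
  \sum_iP^\sigma_{ij}(t,m)\,\E\Big[\one_i\Big\{NJYY^\top J^\top
  +\sum_km_k\Cov(P_k^\pi(t,m))\Big\}\Big]+o(1),
\]
which tends to $x_j(t+1)\Gamma(t+1)$. This proves \eqref{eq:mom}.

Add $u_{X_0(t+1)}(t+1)$ to the cost of Player~0 at date $t$. Given the
states at date $t$, this sum has expectation $g^\sigma_{X_0(t)}(t,M(t))$.
Summing over $t$ and using \eqref{eq:g}, we obtain
\[
  V^N(\sigma,\pi)-V(\sigma,\pi)=\sum_{t,i}
  \E\Big[\one_i(t)\big\{g_i^\sigma(t,M(t))-g_i^\sigma(t,m^\pi(t))\big\}\Big].
\]
A second order expansion and \eqref{eq:mom} give the result. The function
$H$ is continuous by construction, and it is multi-affine as the limit of
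$N(V^N-V)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:cont}}

Let $\pi^n\to\pi$. Take optimal splittings of $\pi^n$ into pure
strategies. Any limit point of their weights defines a splitting of
$\pi$, so that $\limsup\Delta(\pi^n)\le\Delta(\pi)$.

Conversely, let $(\lambda_k,\sigma^k)$ be an optimal splitting of $\pi$.
It suffices to build splittings $(\lambda_k,\sigma^{k,n})$ of $\pi^n$
with $\sigma^{k,n}\to\sigma^k$. We do so one date at a time. Suppose that
the construction is done before date $t$. Then the laws $x^{k,n}(t)$
associated with $(\sigma^{k,n},\pi^n)$ are determined. They converge to
$x^{\sigma^k,\pi}(t)$, and $\sum_k\lambda_kx^{k,n}(t)=m^{\pi^n}(t)$ by
\eqref{eq:flow}.

Fix a state $i$. We need a non-negative matrix indexed by $(k,a)$, with
row sums $\lambda_kx_i^{k,n}(t)$ and column sums
$m_i^{\pi^n}(t)\pi^n_{ia}(t)$. These targets converge to the row and
column sums of $\zeta=(\lambda_kz_{ia}^{\sigma^k,\pi}(t))_{k,a}$. We can
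thus choose $\theta_n\in[0,1]$, with $\theta_n\to1$, such that no row or
column sum of $\theta_n\zeta$ exceeds its target. The row deficits and
the column deficits have the same total, which tends to $0$. If it is not
zero, we add to $\theta_n\zeta$ the product of the two deficit vectors,
divided by this total. The resulting matrix has the required sums and
converges to $\zeta$. We define $\sigma_i^{k,n}(t)$ by normalizing its
row $k$, whose sum is at least $\lambda_k\eta$. \qed

\subsubsection{Proof of Theorem~\ref{th:const}}

We begin with a lemma that will be used again in
Section~\ref{sec:select}.

\begin{lemma}
  \label{lem:face}
  Let $\pi$ be a mean field equilibrium with face $\calF$.
  \begin{itemize}
  \item[(a)] There is $\ell\in\R^I$ such that the function
    $f(\sigma)=H(\sigma,\pi)+\ell\cdot z_I^{\sigma,\pi}$ satisfies
    $f(\sigma)\ge f(\pi)-\Delta(\pi)$ for all $\sigma\in\calF$.
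  \item[(b)] If $\pi$ is regular and $\pi^N\to\pi$, then
    $V^N(\cdot,\pi^N)$ attains its minimum over $\strat$ in $\calF$ for
    all large $N$.
  \end{itemize}
\end{lemma}

\begin{proof}
  The frequencies of the strategies of $\calF$ are the points of $Z(\pi)$
  that vanish outside the supports $S_i(t)$. They form a polytope that
  contains $z^{\pi,\pi}$ in its relative interior. By \eqref{eq:flow},
  $z_I$ is a system of affine coordinates on this polytope. Every
  strategy in a splitting of $\pi$ belongs to $\calF$. Hence the convex
  envelope of $z^{\sigma,\pi}\mapsto H(\sigma,\pi)$ on the polytope takes
  the value $H(\pi,\pi)-\Delta(\pi)$ at $z^{\pi,\pi}$. A subgradient
  $-\ell$ at this point gives (a).

  If $\pi$ is regular, \eqref{eq:adv} shows that
  $V(\sigma,\pi)>V(\sigma^*,\pi)$ for each of the finitely many pure
  strategies $\sigma\notin\calF$. These strict inequalities persist for
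  $V^N(\cdot,\pi^N)$, which has a pure minimizer. This gives (b).
\end{proof}

\textbf{Proof of (i)} -- The cost $V(\sigma,\pi')$ is linear in
$z^{\sigma,\pi'}$. By Proposition~\ref{prop:exp}, every splitting of every
strategy $\pi'$ therefore satisfies
\begin{equation}
  \label{eq:split}
  N\Big[V^N(\pi',\pi')-\sum_k\lambda_kV^N(\sigma^k,\pi')\Big]
  =H(\pi',\pi')-\sum_k\lambda_kH(\sigma^k,\pi')+o(1),
\end{equation}
with a uniform error. The left-hand side is at most $Nr_N(\pi')$. An
optimal splitting gives $Nr_N(\pi')\ge\Delta(\pi')-o(1)$, and (i) follows
from Proposition~\ref{prop:cont}.

\textbf{Proof of (ii)} -- Let $K$ be the compact convex set of all
$z\ge0$ such that $\sum_{i,a}z_{ia}(t)=1$ and $\sum_az_{ia}(t)\ge\eta$
for all $t$ and $i$. For $z\in K$, let $\pi[z]$ be the strategy
$z_{ia}/\sum_bz_{ib}$. For fixed $N$, consider the correspondence
\[
  z\ \longmapsto\ \conv\big\{z^{\sigma,\pi[z]}:\ \sigma
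  \text{ minimizes }V^N(\cdot,\pi[z])\big\}\subset K .
\]
Its values are non-empty and convex. Its graph is closed, by the
continuity of $V^N$ and Carath\'eodory's theorem on convex hulls.
Kakutani's theorem gives a fixed point $z$. Let $\pi^N=\pi[z]$. As
$Z(\pi^N)$ is convex, it contains $z$, so that $z=z^{\pi^N,\pi^N}$.

The strategy $\pi^N$ thus has a splitting into exact best responses. For
this splitting, the left-hand side of \eqref{eq:split} equals
$Nr_N(\pi^N)$, whence $Nr_N(\pi^N)\le\Delta(\pi^N)+o(1)$. Since $V^N\to V$
uniformly, every limit point of a sequence with vanishing regret is a mean
field equilibrium. The upper bound now follows from the continuity of
$\Delta$. The lower bound follows from (i), applied to minimizers of
$r_N$.

\textbf{Proof of (iii)} -- Take $\ell$ and $f$ from
Lemma~\ref{lem:face}(a). By regularity, there is a vector $h$ tangent to
$\calF$ such that $D\Phi_I(\pi)h=\ell$. For large $N$, the strategy
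$\pi^N=\pi+h/N$ lies in $\calF$, and $N\Phi_I(\pi^N)\to\ell$. By
\eqref{eq:adv} and Proposition~\ref{prop:exp},
\[
  N\big[V^N(\sigma,\pi^N)-V(\sigma^*,\pi^N)\big]\longrightarrow f(\sigma)
  \qquad\text{uniformly in }\sigma\in\calF .
\]
With Lemma~\ref{lem:face}(b), this gives
$Nr_N(\pi^N)\to f(\pi)-\min_\calF f\le\Delta(\pi)$. The reverse
inequality is (i). \qed

\begin{remark}
  If $P$ does not depend on $m$, then $V^N(\sigma,\pi)$ is linear in
  $z^{\sigma,\pi}$. In this case $\Delta=0$, and the fixed point in the
  proof of (ii) is an exact local equilibrium for every $N$.
\end{remark}

\section{Selection of Mean Field Equilibria}
\label{sec:select}

\subsection{Only One Date of Randomization Survives}

We call a game \emph{affine} if $P_{ija}(m)$ and $c_{ia}(t,m)$ are affine
in $m$. This is the case when each player interacts with one individual
drawn from the population, as in matching games and in simple contagion
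models. Fix $\calE$, $\calA$, $T$ and a positive law $\mu$. The affine
pairs $(P,c)$ with $\sum_jP_{ija}\equiv1$ form a finite-dimensional
affine space $\mathbb G$. The games that satisfy (A) form an open subset
of $\mathbb G$, which we equip with the Lebesgue measure.

\begin{theorem}
  \label{th:select}
  In almost every affine game that satisfies (A), each mean field
  equilibrium $\pi$ is regular and has the following properties.
  \begin{itemize}
  \item[(i)] If $\pi$ randomizes at no more than one date, then for all
    large $N$ the $N$-player game has a local equilibrium
    $\pi^N=\pi+O(1/N)$.
  \item[(ii)] If $\pi$ randomizes at two dates or more, then
    $\Delta(\pi)>0$, and $\pi$ is not a limit of local equilibria, even
    along a subsequence.
  \end{itemize}
  For such a game, either some mean field equilibrium is of type (i), and
  $\varepsilon_N=0$ for all large $N$, or $N\varepsilon_N$ converges to
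  the positive number $\min_{\MFE}\Delta$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:select}}

The last assertion follows from (i), (ii) and Theorem~\ref{th:const},
since $\Delta$ is continuous and $\MFE$ is compact. The first two steps
below hold for every game that satisfies (A).

\textbf{One date of randomization} -- Let $\pi$ be regular. If it is
pure, then $\calF=\{\pi\}$, and $\pi$ is a local equilibrium for large
$N$ by Lemma~\ref{lem:face}(b). Suppose that it randomizes at a single
date $s$. The strategies of $\calF$ only differ at that date, so that
$V^N(\cdot,\pi')$ is affine on $\calF$. For $\sigma,\pi'\in\calF$ we can
therefore write
\[
  V^N(\sigma,\pi')-V^N(\sigma^*,\pi')
  =\sum_{(s,i,a)\in I}\sigma_{ia}(s)\,\Psi^N_{ia}(\pi'),
\]
with $\Psi^N:\calF\to\R^I$ continuous. By \eqref{eq:adv} and
Proposition~\ref{prop:exp}, $\Psi^N=\Psi+O(1/N)$ uniformly, where
$\Psi_{ia}(\pi')=m_i^\pi(s)\Phi_{ia}(s;\pi')$. We have $\Psi(\pi)=0$, and
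$D\Psi(\pi)$ is invertible. For a large constant $C$ and all large $N$,
the map
\[
  \pi'\longmapsto\pi'-D\Psi(\pi)^{-1}\Psi^N(\pi')
\]
thus sends the closed ball of $\calF$ with center $\pi$ and radius $C/N$
into itself. Brouwer's theorem gives a zero $\pi^N$ of $\Psi^N$ in this
ball. Then $V^N(\cdot,\pi^N)$ is constant on $\calF$, and $\pi^N$ is a
local equilibrium by Lemma~\ref{lem:face}(b).

\textbf{An obstruction for two dates} -- Let $\pi\in\MFE$ randomize
between $a$ and $a'$ in state $i$ at date $s$, and between $b$ and $b'$ in
state $k$ at date $t>s$. Let $\sigma(\alpha,\alpha')$ be obtained from
$\pi$ by moving a mass $\alpha$ from $a'$ to $a$ at $(s,i)$, and a mass
$\alpha'$ from $b'$ to $b$ at $(t,k)$. We view $H$, $z$ and $x_k(t)$ as
functions of $(\alpha,\alpha')$, the population strategy being $\pi$, and
we set
\begin{equation}
  \label{eq:kappa}
  \kappa=x_k(t)\,\partial_\alpha\partial_{\alpha'}H
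  -\partial_\alpha x_k(t)\,\partial_{\alpha'}H
  \qquad\text{at }\alpha=\alpha'=0 .
\end{equation}
We claim that $\kappa\neq0$ implies $\Delta(\pi)>0$.

Suppose that $\Delta(\pi)=0$. The function $f$ of
Lemma~\ref{lem:face}(a) then attains its minimum over $\calF$ at $\pi$.
It is multi-affine, and $\pi$ lies in the relative interior of $\calF$.
Hence $f(\pi)$ is an average, with positive weights, of the values of $f$
at all the vertices of $\calF$. It follows that $f$ is constant, so that
$H$ is an affine function of $z$ on $\calF$. By \eqref{eq:flow},
$\partial_{\alpha'}z$ is the product of $x_k(t)$ with a vector that does
not depend on $(\alpha,\alpha')$. Thus $\partial_{\alpha'}H$ is a constant
multiple of $x_k(t)$, and $\kappa=0$. This proves the claim.

By Theorem~\ref{th:const}(i), an equilibrium with $\Delta(\pi)>0$ is not a
limit of local equilibria. It remains to show that, in almost every affine
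game, all mean field equilibria are regular, and those that randomize at
two dates have $\kappa\ne0$.

\textbf{Parametrization of the equilibria} -- We parametrize games by
their equilibria and apply Sard's theorem, following an idea of Harsanyi
\cite{Harsanyi73}. There are finitely many families of supports
$S=(S_i(t))$, so we may fix one. Let $\Omega$ be the set of tuples
$\omega=(P,\pi,u,d,v)$, where
\begin{itemize}
\item $P$ is affine and $\sum_jP_{ija}\equiv1$, with no sign condition;
\item $\pi$ is a strategy whose supports are exactly $S$;
\item $u_i(t)\in\R$ for $0\le t\le T$, and $u(T+1)=0$;
\item $d_{ia}(t)\in\R$ for $a\notin S_i(t)$, and $d_{ia}(t)=0$ otherwise;
\item $v_{ia}(t)\in\R_0^E$.
\end{itemize}
Define a polynomial map $\Lambda:\Omega\to\mathbb G$ by
$\Lambda(\omega)=(P,c)$, with
\[
  c_{ia}(t,m)=u_i(t)-\sum_jP_{ija}(m^\pi(t))u_j(t+1)+d_{ia}(t)
  +v_{ia}(t)\cdot(m-m^\pi(t)).
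\]
For each pair $(t,i)$, the variables $\pi$, $u$ and $d$ contribute
\[
  (|S_i(t)|-1)+1+(A-|S_i(t)|)=A
\]
parameters, which is the number of constant terms in the costs at
$(t,i)$. Hence $\Omega$ is an open subset of an affine space that has the
same dimension as $\mathbb G$.

Let $\pi$ be a mean field equilibrium with supports $S$ of an affine game
$\calG=(P,c)$ that satisfies (A). For $\pi'$ in the relative interior of
$\calF$, let
\[
  \omega(\pi')=\big(P,\ \pi',\ u^{\sigma^*,\pi'},\
  (\Phi_{ia}(t;\pi'))_{a\notin S_i(t)},\ \nabla c\big).
\]
By the definition of $\Phi$, the game $\Lambda(\omega(\pi'))$ is obtained
from $\calG$ by subtracting the constant $\Phi_{ia}(t;\pi')$ from
$c_{ia}(t,\cdot)$, for each $(t,i,a)\in I$. In particular,
$\Lambda(\omega(\pi))=\calG$. Moreover, if $D\Phi_I(\pi)h=0$ for some
$h\ne0$, then $D\omega(\pi)h$ is a non-zero vector in the kernel of
$D\Lambda$. So if $\pi$ is not regular, either $\calG$ is a critical value
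of $\Lambda$, or it lies in the image of a hyperplane $\{d_{ia}(t)=0\}$
with $a\notin S_i(t)$. The critical values form a null set by Sard's
theorem. The images of these hyperplanes are null as well, because a
smooth map between spaces of the same dimension preserves null sets.

\textbf{The obstruction is generic} -- Suppose that $S$ allows
randomization at two dates, and fix $(s,i,a,a')$ and $(t,k,b,b')$ as
above. Formulas \eqref{eq:flow}, \eqref{eq:g} and
\eqref{eq:Gamma}--\eqref{eq:H} make sense without sign conditions on $P$.
They show that $\kappa$, computed for the game $\Lambda(\omega)$ and the
strategy $\pi$, is a polynomial in $\omega$. It suffices to find one point
where it does not vanish. Its zero set, and the image of this set under
$\Lambda$, are then null.

Take any $\pi$ with supports $S$, $u=0$ and $d=0$. Let all the slopes $v$
vanish except $v_{kb}(t)$. Choose $P$ such that, at $m=\mu$, every action
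leaves the state unchanged. Then $m^\pi$ and $x$ are equal to $\mu$ at all
dates, $u^{\sigma,\pi}=0$ for all $\sigma$, and
$H=\sigma_{kb}(t)\,v_{kb}(t)\cdot B_k(t)$. As $B_k(t)$ does not depend on
$\alpha'$, we get
\[
  \kappa=\mu_k\,v_{kb}(t)\cdot\partial_\alpha B_k(t).
\]
Equation~\eqref{eq:B} reduces to
\[
  B_k(r+1)=J(r)B_k(r)+\mu_kw(r)
  +\sum_l\mu_l\,J(r)\Gamma(r)\nabla P^\sigma_{lk}(r,\mu).
\]
The parameter $\alpha$ only enters through the last term at $r=s$, so
that
\[
  \partial_\alpha B_k(t)=\mu_i\,J(t-1)\cdots J(s)\,\Gamma(s)\,
  (\nabla P_{ika}-\nabla P_{ika'}).
\]
Pick a state $j\ne k$. Let $\nabla P_{ika}=-\nabla P_{ija}$ be a small
non-zero vector, and let all the other gradients of $P$ vanish. Each
$J(r)$ is then close to the identity, and $\Gamma(s)$ is close to
$\Cov(\mu)$, which is invertible on $\R_0^E$. Hence
$\partial_\alpha B_k(t)\ne0$. The choice
$v_{kb}(t)=\partial_\alpha B_k(t)$ gives $\kappa\neq0$. \qed

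\subsection{A Weak Interaction Can Destroy All Local Equilibria}
\label{sec:example}

The following game does not depend on the date, as in \cite{DGG19}. Let
$\calE=\{0,1\}$, $\calA=\{-,+\}$, $\mu=(\frac12,\frac12)$ and $T=2$. The
cost is the congestion cost $c_{ia}(m)=m_i$. For a parameter
$|\gamma|<\frac12$, the probabilities of moving to state $1$ are
\[
  P_{01-}(m)=\tfrac14,\qquad
  P_{01+}(m)=\tfrac34+\gamma\big(m_1-\tfrac12\big),\qquad
  P_{11\pm}(m)=\tfrac12 .
\]

\begin{proposition}
  \label{prop:ex}
  In this game,
  \[
    \lim_{N\to\infty}N\varepsilon_N=\frac{\gamma^2(4-5\gamma)}{2560}.
  \]
  In particular, if $\gamma\ne0$, there is no local equilibrium for large
  $N$.
\end{proposition}

\begin{proof}
  Let $\pi$ be a mean field equilibrium and $u$ its cost-to-go. We use
  backward induction. If $u_0(t+1)=u_1(t+1)$ and $t\ge1$, then
  $u_1(t)-u_0(t)=2m_1^\pi(t)-1$. If this number were positive, the
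  players in state $0$ would choose $-$ at date $t-1$, and we would have
  $m_1^\pi(t)<\frac12$. A negative value is excluded in the same way.
  Hence $m^\pi\equiv\mu$, and $\pi$ chooses $+$ with probability
  $\frac12$ in state $0$ at dates $0$ and $1$. The other choices have no
  effect on the game. By Theorem~\ref{th:const}(ii), it suffices to
  compute $\Delta(\pi)$.

  We identify a vector of $\R_0^2$ with its coordinate on state $1$. Then
  $J=\gamma/4$ at dates $0$ and $1$, and
  $\Gamma(0)=B_1(0)=-B_0(0)=\frac14$. Both states have the same
  cost-to-go under any $\sigma$, so that $H=\sum_t(B_1(t)-B_0(t))$. Let
  $\sigma$ choose $+$ in state $0$ with probability $\frac12+\alpha$ at
  date $0$ and $\frac12+\alpha'$ at date $1$. Put
  $x=x_0(1)=\frac12-\frac\alpha4$. The functions $1$, $x$ and $\alpha'x$
  are affine in $z$, and they do not contribute to $\Delta$.

  At $\alpha'=0$, the function $H$ is affine in $x$. By \eqref{eq:B},
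  there are constants $C_1,C_2,C_3$ such that
  $\partial_{\alpha'}H=JB_0(1)+C_1x$ and
  \[
    B_0(1)=\frac J8\Big(\alpha-\gamma\big(\tfrac12+\alpha\big)\Big)+C_2x
    =\frac{J(4-5\gamma)}{16}+C_3x .
  \]
  Up to an affine function of $z$, we thus have
  $H=\gamma^2(4-5\gamma)\,\alpha'/256$.

  A splitting of $\pi$ amounts to a finitely supported law for
  $(x,\alpha')$ on $[\frac38,\frac58]\times[-\frac12,\frac12]$, with
  $\E[x]=\frac12$ and $\E[\alpha'x]=0$. For any such law,
  \[
    \E[\alpha']=\E\big[\alpha'(1-\tfrac85x)\big]
    \ge-\tfrac12\,\E\big[1-\tfrac85x\big]=-\tfrac1{10}.
  \]
  Equality holds for the uniform law on $(\frac38,-\frac12)$ and
  $(\frac58,\frac3{10})$. Hence
  $\Delta(\pi)=\gamma^2(4-5\gamma)/2560$.
\end{proof}

\begin{remark}
  A limit of mean field equilibria of converging games is a mean field
  equilibrium of the limit game. Therefore, in every affine game close
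  enough to the one with $\gamma=0$, all mean field equilibria randomize
  at dates $0$ and $1$. By Theorem~\ref{th:select}, almost every game in
  this neighborhood has no local equilibrium for large $N$, although its
  center has one for every $N$.
\end{remark}

\section{Asynchronous Players}
\label{sec:async}

We now consider the continuous time model of \cite[Section~3]{DGG19}. A
player in state $i$ who takes action $a$ jumps to $j$ at rate
$Q_{ija}(M(t))$, and local strategies are measurable in time. The cost is
no longer multi-affine, and the argument of Section~\ref{sec:select} does
not apply. We replace it with rapidly oscillating deviations, in the
spirit of Kelley's test for singular controls \cite{Kelley64}.

Consider two resources, $\calE=\{-1,+1\}$, and two actions,
$\calA=\{0,1\}$. A player pays the load of her resource, and this load
also pushes her to the other one:
\begin{equation}
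  \label{eq:game}
  Q_{-1,+1,a}(m)=4a+m_{-1},\qquad Q_{+1,-1,a}(m)=2+m_{+1},\qquad
  c_{ia}(m)=m_i .
\end{equation}
The initial states are independent and uniform. We fix a horizon
$T\in(0,\infty]$ and a discount factor $\beta\ge0$, with $\beta>0$ if
$T=\infty$, and we write $\cro{f}=\int_0^Te^{-\beta t}f(t)\,dt$. The cost
of Player~0 is $\cro{\E[M_{X_0}]}$. The action has no effect in state
$+1$, so we identify a local strategy $\pi$ with the measurable function
$4\pi_{-1,1}(\cdot)$, which takes values in $[0,4]$. As before,
$\varepsilon_N$ is the infimum of the regrets.

\begin{theorem}
  \label{th:async}
  For every such $T$ and $\beta$, the game \eqref{eq:game} has a unique
  mean field equilibrium, the constant function $2$, and
  \[
    0<\liminf_{N\to\infty}N\varepsilon_N\le
    \limsup_{N\to\infty}N\varepsilon_N<\infty .
  \]
  In particular, it has no local equilibrium for large $N$.
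\end{theorem}

\begin{proof}
  \textbf{Moment equations} -- Let $N\ge3$. Suppose that Player~0 uses
  $p(\cdot)$ and that the others use $q(\cdot)$. With
  $\bar X=\frac1N\sum_nX_n$, the drift of $X_0$ is
  $p-2-(3+p)X_0-\bar X$. The other players have the same drift with $q$
  in place of $p$. Set
  \[
    s=\E X_0,\quad y=\E X_1,\quad \rho=-N\Cov(X_0,X_1),\quad
    \chi=-N\Cov(X_1,X_2),
  \]
  and $\bar s=\E\bar X=y+(s-y)/N$. The drifts are affine, and two players
  never jump together. We thus obtain a closed system, with zero initial
  values:
  \begin{align}
    \dot s&=p-2-(3+p)s-\bar s,\label{eq:s}\\
    \dot y&=q-2-(4+q)y-(s-y)/N,\label{eq:y}\\
    \dot\rho&=-(7+p+q)\rho-(1-2/N)\chi+2-s^2-y^2,\label{eq:rho}\\
    \dot\chi&=-(8+2q-4/N)\chi-2\rho/N+2(1-y^2).\label{eq:chi}
  \end{align}
  The last two equations leave the square $|\rho|,|\chi|\le1$ invariant.
  Since $M_{X_0}=(1+X_0\bar X)/2$, the cost of Player~0 is a constant
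  plus $\frac{N-1}{2N}L(p,q)$, where
  \[
    L(p,q)=\cro{sy}-\cro{\rho}/N .
  \]
  When $p=q$, both $s$ and $y$ are equal to the solution $y_q$ of
  \begin{equation}
    \label{eq:yq}
    \dot y_q=q-2-(4+q)y_q,\qquad y_q(0)=0 .
  \end{equation}
  For any $p$, comparing \eqref{eq:y} with \eqref{eq:yq} gives
  $|y-y_q|\le1/(2N)$.

  \textbf{The mean field game and the upper bound} -- In the mean field
  game, the cost is a constant plus $\frac12\cro{sy_q}$, where $s$ solves
  \eqref{eq:s} with $\bar s=y_q$. The deviation $p=2+y_q$ keeps $s=0$. An
  equilibrium must therefore satisfy $\cro{y_q^2}\le0$, which forces $q=2$
  almost everywhere. Conversely, if $q=2$ then $y_q=0$, and every strategy
  is a best response. In the finite game, we have
  $|L(p,2)|\le3\cro{1}/(2N)$ for all $p$. Hence $\varepsilon_N=O(1/N)$.

  \textbf{A family of deviations} -- Let $h$ be a smooth function with
  $h(0)=0$ and $|h|,|\dot h|\le\frac1{10}$. Against any $q$, Player~0 can
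  achieve $s=h$. Indeed, the solution $y$ of \eqref{eq:y} with $s=h$ stays
  in $[-1,1]$, so that $|\bar s|\le1$, and \eqref{eq:s} holds for
  \[
    p=\frac{\dot h+2+3h+\bar s}{1-h}\in[0,4].
  \]
  We use the superscript $\pm$ for the deviation that achieves $\pm h$.
  The difference $d=y^+-y^-$ solves $\dot d=-(4+q-1/N)d-2h/N$, with
  $d(0)=0$. An integration by parts shows that
  $\langle d\,\dot d\rangle\ge0$, and hence $\cro{hd}\le0$. Writing
  $\rho_q$ for the function $\rho$ when $p=q$, we deduce that
  \begin{equation}
    \label{eq:gain}
    N\Big[L(q,q)-\frac{L(p^+,q)+L(p^-,q)}2\Big]
    \ge\cro{\frac{\rho^++\rho^-}{2}-\rho_q}.
  \end{equation}

  \textbf{Passing to the limit} -- Suppose that, along a subsequence,
  there are strategies $q=q^N$ with regret $o(1/N)$. The deviation $h=0$
  shows that $\cro{y_q^2}=O(1/N)$. The functions $y_q$ are uniformly
  Lipschitz, so they tend to $0$ locally uniformly. By \eqref{eq:yq}, the
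  same holds for $\int_0^t(q-2)$.

  We now solve \eqref{eq:chi} and \eqref{eq:rho} by variation of
  constants. For fixed $h$, the function $\chi$ tends to
  $\chi_*(t)=(1-e^{-12t})/6$, and $\rho$ tends to the solution $\rho[h]$
  of
  \begin{equation}
    \label{eq:rhoh}
    \dot\rho=-\Big(9+\frac{\dot h+2+3h}{1-h}\Big)\rho-\chi_*+2-h^2,
    \qquad\rho(0)=0 .
  \end{equation}
  When $p=q$ we have $\rho_q=\chi$ by symmetry, so that
  $\rho_q\to\chi_*$. By dominated convergence, \eqref{eq:gain} implies
  \begin{equation}
    \label{eq:contra}
    \cro{\frac{\rho[h]+\rho[-h]}2-\chi_*}\le0
  \end{equation}
  for every admissible $h$.

  \textbf{Oscillating deviations} -- Write $\rho[h]=(1-h)(\chi_*+v)$. The
  derivative of $h$ disappears from \eqref{eq:rhoh}, which becomes
  \[
    \dot v=-\Big(6+\frac5{1-h}\Big)v+h+\frac{e^{-12t}\,h}{1-h},
    \qquad v(0)=0 .
  \]
  Take $h=\delta\varphi$ with $\varphi(t)=\sin(\nu t)$. Then
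  $v=\delta v_1+\delta^2v_2+O(\delta^3)$ uniformly in $t$, where
  $v_1(0)=v_2(0)=0$ and
  \[
    \dot v_1=-11v_1+(1+e^{-12t})\varphi,\qquad
    \dot v_2=-11v_2-5\varphi v_1+e^{-12t}\varphi^2 .
  \]
  Integrating by parts, we find that $v_1=O(1/\nu)$ and
  $v_2=\frac12(e^{-11t}-e^{-12t})+O(1/\nu)$, uniformly in $t$. The
  left-hand side of \eqref{eq:contra} is therefore
  \[
    \delta^2\cro{v_2-\varphi v_1}+O(\delta^3)
    =\delta^2\Big(\tfrac12\cro{e^{-11t}-e^{-12t}}+O(1/\nu)\Big)
    +O(\delta^3).
  \]
  We first choose $\nu$ large, and then $\delta$ small. The function $h$
  is then admissible and this quantity is positive, which contradicts
  \eqref{eq:contra}.
\end{proof}

\section{Asymmetric Equilibria May Not Exist Either}
\label{sec:asym}

In an asymmetric profile, randomization can be replaced by a division of
the population into groups. This does not restore existence in general.
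The following synchronous game adapts the imperfect recall obstruction of
\cite{Wichardt08} to an arbitrary number of players.

Let $T=3$ and $\calA=\Z/3\Z$. The states are $\circ$, $\star$, $\dagger$
and the pairs $(j,t)$ with $j\in\calA$ and $t\in\{1,2,3\}$. All players
start in $\circ$.
\begin{itemize}
\item From $\circ$, action $j$ leads to $(j,1)$.
\item From $(j,1)$, a player moves to $(k,2)$ with probability
  $m_{(k,1)}/2$ for each $k$, and to $\star$ otherwise.
\item In $\star$, action $j$ costs $-m_{(j,2)}/2$ and leads to $(j,3)$.
\item State $(j,3)$ costs $m_{(j+1,3)}-m_{(j-1,3)}$.
\end{itemize}
All other moves lead to $\dagger$, and all other costs are zero. The
players who reach $\star$ play rock-paper-scissors. Each of them also
earns a small reward for repeating her first action, of which the
population has kept a trace.

\begin{proposition}
  \label{prop:asym}
  There is a constant $c_0>0$ such that, for every $N\ge2$ and every
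  profile of local strategies in this game, some player can save at least
  $c_0/N$ by switching to another local strategy.
\end{proposition}

\begin{proof}
  Let $p^n$ and $q^n$ be the laws of the actions of Player~$n$ in $\circ$
  and in $\star$. Put $(Rq)_j=q_{j+1}-q_{j-1}$ and
  $\theta=\frac{N-1}{2N}\in[\frac14,\frac12]$. The players reach $\star$
  with probability $\frac12$, independently of each other and of their
  first actions. The cost of Player~$n$, multiplied by $4N$, is therefore
  \[
    q^n\cdot L^n-\theta\,p^n\cdot q^n,\qquad\text{where}\quad
    L^n=\sum_{k\ne n}(Rq^k-\theta p^k).
  \]
  Suppose that no player can save more than $\epsilon/(4N)$, where
  $\epsilon$ is small. Then
  \[
    \big(q^n\cdot L^n-\min_jL^n_j\big)+\theta\,(1-p^n\cdot q^n)\le\epsilon
    \qquad\text{for all }n.
  \]
  Hence $p^n$ and $q^n$ are within $O(\epsilon)$ of a common vector
  $e_j$, and $L^n_j\le\min_lL^n_l+O(\epsilon)$, with absolute constants.
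  We call $j$ the type of Player~$n$.

  Let $G=\sum_k(Rq^k-\theta p^k)$. For a player of type $j$, we have
  $L^n_j=G_j+\theta+O(\epsilon)$ and $L^n_{j-1}=G_{j-1}-1+O(\epsilon)$, so
  that $G_j<G_{j-1}$. This cannot hold for all three values of $j$. There
  is thus a type $j$ that is present while $j-1$ is absent. For a player
  of type $j$, each other player contributes $1\pm\theta+O(\epsilon)$ to
  $L^n_j-L^n_{j+1}$. Therefore
  $L^n_j-L^n_{j+1}\ge(N-1)(\frac12-O(\epsilon))$. This is a contradiction
  when $\epsilon$ is a small enough absolute constant.
\end{proof}

\section{Conclusions}

With explicit interactions, the local strategies that ensure convergence
to the mean field game may leave the finite game without any equilibrium.
In almost every affine synchronous game with a finite horizon, positive
probabilities and date-dependent costs, the limits of local equilibria are
exactly the mean field equilibria that randomize at no more than one date.
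Near each of the others, the smallest regret is asymptotic to the value of
memory divided by $N$. The obstruction comes from the lack of memory: if
the players of a synchronous finite horizon game may draw a pure local
strategy at the start and remember it, Nash's theorem provides a symmetric
equilibrium for every $N$.

Two questions remain open. Our genericity argument lets the costs depend
on the date, and we do not know whether the same rule holds for almost
every affine game with date-independent costs. In continuous time, we have
only treated one game. Its proof suggests that the rule on dates should be
replaced by second order conditions from singular control, applied to the
$1/N$ correction of the cost.

\end{document}
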